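\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}

\begin{document}

\title{A Short Proof of Bounded Relative Error for GSC/MRC Outage Estimators at Small Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the bounded relative error (BRE) guarantees that Ghazal, Ben Rached, and Al-Naffouri established for three estimators of the GSC/MRC outage probability under Rician fading: partition importance sampling, approximate exponential twisting, and its correlated version. As in their work, the antenna numbers, the mean, and the nonsingular covariance are fixed, and the threshold tends to zero. The only property of the channel that the proof uses is that its density is continuous and positive. After rescaling, each twisting estimator lies between two nearly equal multiples of one fixed bounded random variable, and BRE follows without any estimate of a chi-square distribution. The same inequality shows that the relative variance converges to a limit that depends on neither the mean nor the covariance. We evaluate this limit in closed form for each of the three estimators.
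\end{abstract}

\section{Introduction}

A receiver that uses generalized selection combining with maximum ratio combining (GSC/MRC) adds the powers of its $m$ strongest branches out of $M$. It is in outage when this sum does not exceed a threshold $\gamma$. For small $\gamma$, the outage probability (OP) is too small for naive Monte Carlo, and importance sampling is used instead. One then asks for bounded relative error (BRE), which means that a fixed sample size achieves a given relative accuracy however small $\gamma$ becomes.

Ghazal, Ben Rached, and Al-Naffouri \cite{ghazal} prove BRE for three estimators under Rician fading. Partition importance sampling (PIS) refines the universal importance sampling (UIS) of \cite{order} and inherits its guarantee. Approximate exponential twisting (ET), adapted from \cite{sums}, is treated for independent branches in \cite[Prop.~5]{ghazal}. Their most general result \cite[Prop.~6]{ghazal} concerns its correlated version (ETC), with any mean and any nonsingular covariance. For $m=M$, that estimator and its BRE property go back to Ben Issaid, Alouini, and Tempone \cite{quadratic}. An extended revision \cite{extended} of \cite{ghazal} adds guarantees for cross-entropy (CE) and for exact twisting.

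The twisting proofs in \cite{ghazal} and \cite{quadratic} make two separate estimates, an upper bound on the second moment and a lower bound on the OP, and then observe that the powers of $\gamma$ cancel. In \cite{ghazal}, the upper bound splits the antennas into blocks and, for ET, also uses a Bessel inequality and Cauchy--Schwarz. The lower bound passes to the total power, whitens the channel in the correlated case, and expands a non-central chi-square distribution function near zero.

We replace both estimates with one pointwise comparison, which controls the first and second moments together. The ingredients are familiar. Treating the fading density as nearly constant, or nearly a power, at the origin is the basis of high-SNR approximations of the OP \cite{wang,song}. It is used in \cite[Remark~1]{sums} for an approximate comparison of two second moments, in the case of full sums of independent and identically distributed (i.i.d.) variables. Scaling also underlies the samplers of Deo and Murthy \cite{deo}. For selection combining under correlated Rayleigh fading, Shen \cite{shen} bounds the weights of exact twisting and tunes them in the small-threshold limit. Our contribution is to apply the near-constancy of the density to the estimator itself.

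Specifically, for fixed channel parameters with nonsingular covariance and $\gamma\to0$, we (i) prove BRE for UIS, PIS, ET, and ETC in a few lines, together with convergence of the relative variance; (ii) recover the BRE statements for CE under i.i.d. fading; and (iii) compute the limits in (i). The results of \cite{ghazal} on the cost of the PIS sampler and on the best partition are separate from BRE, and we neither use nor reprove them.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:fixed} contains the main result and its complete proof, which depends on nothing that follows it. Section~\ref{sec:ce} treats CE. Sections~\ref{sec:theory} and~\ref{sec:numerical} compare the estimators through their limits, and Section~\ref{sec:conclusion} closes the paper.

\section{Problem Formulation}\label{sec:problem}

Fix $1\le m\le M$. The channel is $\bm h\sim\CN(\bm\mu,\bm\Sigma)$ with $\bm\Sigma$ nonsingular, so it has the density
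\begin{equation}\label{eq:density}
f(\bm h)=\frac{\exp\left(-(\bm h-\bm\mu)^H\bm\Sigma^{-1}(\bm h-\bm\mu)\right)}{\pi^M\det\bm\Sigma}.
\end{equation}
Its branch powers are $X_i=|h_i|^2$. Define
\begin{align*}
A&=\Big\{\bm z\in\mathbb C^M:\ \max_{\#J=m}\sum_{i\in J}|z_i|^2\le1\Big\},\\
D&=\Big\{\bm z\in\mathbb C^M:\ \max_i|z_i|^2\le1\Big\},
\end{align*}
and write $|\cdot|$ for the volume of a set in $\mathbb C^M=\mathbb R^{2M}$. The set $A$ contains the unit ball and lies in $D$, so $0<|A|<\infty$. The outage event and the OP are
\[
\mathcal S=\{\bm h\in\sqrt\gamma A\},\qquad P=\Prob(\mathcal S).
\]

Let $a$ and $b$ be the minimum and maximum of $f$ on $\sqrt\gamma D$. Since $f$ is continuous and positive, $0<a\le b<\infty$, and both tend to $f(\bm0)$ as $\gamma\to0$. Thus
\begin{equation}\label{eq:kappa}
\kappa:=b/a\longrightarrow1\qquad\text{as }\gamma\to0.
\end{equation}

For an unbiased single-sample estimator $\hat\ell$ of $P$, put
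\[
R=\frac{\E[\hat\ell^2]}{(\E[\hat\ell])^2}=1+\frac{\operatorname{var}(\hat\ell)}{P^2}.
\]
The mean of $N$ independent copies has relative standard deviation $\sqrt{(R-1)/N}$. BRE is the property $\limsup_{\gamma\to0}R<\infty$.

\section{Estimation Methods: Prescribed Proposals}\label{sec:fixed}

We recall the four estimators. Each is the indicator of outage times a likelihood ratio, and is therefore unbiased. In \cite{ghazal}, UIS, PIS, and ET are applied to independent branches, where their weights can be computed. Their definitions, and our proof, make sense for every nonsingular $\bm\Sigma$.

\subsection{Selection Sampling}

Take a measurable set $B$ with $A\subseteq B\subseteq D$. Draw $\bm h$ from its law conditioned on $\sqrt\gamma B$, and return
\begin{equation}\label{eq:selection}
\hat\ell=\ell_B\mathbf 1_{\mathcal S},\qquad \ell_B=\Prob(\bm h\in\sqrt\gamma B).
\end{equation}
UIS is the choice $B=D$. For PIS, write $M=qm+r$ with $0\le r<m$, and divide the indices in any way into $q$ blocks of size $m$ and one of size $r$. Then $B$ is defined by $\sum_{i\in J}|z_i|^2\le1$ for every block $J$.

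\subsection{Exponential Twisting}

ETC draws the channel from $\CN(\bm0,\frac{\gamma}{M}\bm I)$. Write the sample as $\sqrt\gamma\bm z$, where $\bm z$ has the density
\[
g(\bm z)=(M/\pi)^Me^{-M\|\bm z\|^2}.
\]
The proposal density at $\sqrt\gamma\bm z$ is $\gamma^{-M}g(\bm z)$, so
\begin{equation}\label{eq:etc}
\hat\ell_{\rm ETC}=\gamma^Mf(\sqrt\gamma\bm z)\,W,\qquad W:=\frac{\mathbf 1_A(\bm z)}{g(\bm z)}.
\end{equation}

ET draws only the powers, as independent exponential variables of mean $\gamma/M$. These can be realized as $\gamma|z_i|^2$. By polar coordinates, the density of the powers of a random vector is $\pi^M$ times the average of its density over the $M$ phases. Let $\bar f$ denote this phase average of $f$. As $g$ does not depend on the phases,
\begin{equation}\label{eq:et}
\hat\ell_{\rm ET}=\gamma^M\bar f(\sqrt\gamma\bm z)\,W.
\end{equation}

\subsection{Bounded Relative Error}

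\begin{proposition}[Main result]\label{prop:main}
Fix $M$, $m$, $\bm\mu$, and a nonsingular $\bm\Sigma$. For each of UIS, PIS, ET, and ETC, there is a finite constant $C$, depending only on the method, $M$, and $m$, such that
\begin{equation}\label{eq:main}
\kappa^{-2}C\le R\le\kappa^2C\qquad\text{for all }\gamma>0.
\end{equation}
Consequently, $\operatorname{var}(\hat\ell)/P^2\to C-1$ as $\gamma\to0$, and all four estimators have BRE.
\end{proposition}

\begin{proof}
Both $f$ and its phase average $\bar f$ lie in $[a,b]$ on $\sqrt\gamma D$. Hence ETC and ET satisfy
\begin{equation}\label{eq:sandwich}
a\gamma^MW\le\hat\ell\le b\gamma^MW.
\end{equation}
The variable $W$ involves only $M$ and $m$. It is bounded because $A$ is bounded, and $\E[W]=|A|>0$. Taking first and second moments in \eqref{eq:sandwich} gives \eqref{eq:main} with $C=\E[W^2]/(\E[W])^2$.

For UIS and PIS, $\hat\ell^2=\ell_B\hat\ell$, so
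\[
R=\frac{\ell_B}{P}=\frac{\int_Bf(\sqrt\gamma\bm z)\,d\bm z}{\int_Af(\sqrt\gamma\bm z)\,d\bm z}.
\]
Both integrands lie in $[a,b]$, which gives \eqref{eq:main} with $C=|B|/|A|$. The limit follows from \eqref{eq:kappa}.
\end{proof}

\begin{remark}[Other fading laws]
The Gaussian form of $f$ played no role. For any channel density that is continuous and positive near the origin, the proof applies to all sufficiently small $\gamma$ and yields the same limits.
\end{remark}

\begin{remark}[Positive thresholds]
From \eqref{eq:density},
\[
\ln\frac{f(\bm h)}{f(\bm0)}=2\operatorname{Re}(\bm\mu^H\bm\Sigma^{-1}\bm h)-\bm h^H\bm\Sigma^{-1}\bm h.
\]
Bounding the range of each term on $\sqrt\gamma D$ makes \eqref{eq:main} explicit:
\[
\ln\kappa\le4\sqrt\gamma\,\|\bm\Sigma^{-1}\bm\mu\|_1+\frac{M\gamma}{\lambda_{\min}(\bm\Sigma)}.
\]
This bound worsens for large means and nearly singular covariances. We do not claim that the convergence is uniform in $\bm\mu$ or $\bm\Sigma$.
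\end{remark}

\section{Estimation Methods: Cross-Entropy}\label{sec:ce}

The CE estimator of \cite{ghazal} draws i.i.d. powers from the scaled non-central chi-square law $v_1\chi_2^2(v_2)$, with $v_1>0$ and $v_2\ge0$. Let $f_{\bm v}$ be their joint density. The parameters are tuned to maximize
\begin{equation}\label{eq:ce}
\E\left[\mathbf 1_{\mathcal S}\ln f_{\bm v}(\bm X)\right],
\end{equation}
where the expectation is under the channel law.

\begin{proposition}\label{prop:ce}
Fix $M$, $m$, and $\mu$, let the gains be i.i.d. $\CN(\mu,1)$, and let $\gamma\to0$.
\begin{enumerate}
\item[(a)] If $v_1=\Theta(\gamma)$ and $v_2=\mathcal O(1)$, the estimator with proposal $f_{\bm v}$ has BRE.
\item[(b)] Exact maximizers of \eqref{eq:ce} exist, and every choice of them satisfies the conditions in (a).
\end{enumerate}
\end{proposition}

\begin{proof}
The argument is given in Appendix~\ref{app:ce}.
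\end{proof}

Both statements are known. Part (a) is \cite[Remark~4]{ghazal}, with $\Theta(\gamma)$ in place of $\mathcal O(\gamma)$ as amended in \cite[Remark~4]{extended}. Part (b) is contained in \cite[Prop.~6]{extended}. We include them so that every BRE statement of \cite{ghazal} is covered. They do not address whether the iterative CE algorithm reaches a maximizer.

\section{Theoretical Comparison}\label{sec:theory}

BRE requires only that $C$ be finite. Its value allows the methods to be ranked at small thresholds.

\begin{proposition}\label{prop:constants}
Let $K=m!\,m^{M-m}$ and $t_k=M\max\{1,k/m\}$. The constants in Proposition~\ref{prop:main} are
\begin{gather*}
C_{\rm UIS}=K,\qquad C_{\rm PIS}=\frac{K}{r!\,(m!)^q},\\
C_{\rm ET}=C_{\rm ETC}=\frac{M!\,K}{M^M}\exp[0,t_1,\ldots,t_M].
\end{gather*}
Here $\exp[\,\cdot\,]$ is the divided difference of the exponential function at the listed nodes, counted with multiplicity.
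\end{proposition}

\begin{proof}
The computation is given in Appendix~\ref{app:constants}.
\end{proof}

The ratio $C_{\rm PIS}/C_{\rm UIS}$ agrees with \cite[Remark~2]{ghazal}. Table~\ref{tab:limits} evaluates the limits for the two configurations studied there.

\begin{table}[ht]
\centering
\caption{Limit $C-1$ of the Relative Variance, $M=8$}
\label{tab:limits}
\begin{tabular}{|c|c|c|c|}
\hline
$m$ & UIS & PIS & ET and ETC\\ \hline
$4$ & $6143$ & $29/3$ & $\approx8.70$\\ \hline
$2$ & $127$ & $7$ & $\approx9.21\times10^3$\\ \hline
\end{tabular}
\end{table}

By comparison, the two estimates for ETC in \cite[App.~F]{ghazal} combine to give\footnote{Our comparisons of proofs refer to \cite{ghazal}. We had access to the opening sections of \cite{extended}, but not to its treatment of correlated fading or its appendices.}
\[
\limsup_{\gamma\to0}R\le\left(\frac{M!\,\lambda_{\max}(\bm\Sigma)^M\,e^{M(q+1)+\bm\mu^H\bm\Sigma^{-1}\bm\mu}}{M^M\det\bm\Sigma}\right)^2.
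\]
For $M=8$, $m=4$, $\mu_i=0.5$, and $\bm\Sigma=\bm I$, this is about $2\times10^{17}$, whereas $R$ tends to about $9.70$. The dependence on $\bm\mu$ and $\bm\Sigma$ comes from estimating the two moments separately. In \eqref{eq:sandwich}, both moments carry the same limiting factor $f(\bm0)$, which cancels.

\section{Numerical Comparison}\label{sec:numerical}

We ran no new simulations. Table~\ref{tab:check} sets the limiting relative error $\sqrt{(C-1)/N}$ beside the value reported in \cite{ghazal} at the smallest threshold of the indicated table.

\begin{table}[ht]
\centering
\caption{Relative Error (\%), $M=8$, $\mu_i=0.5$, $N=10^6$}
\label{tab:check}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Method & $m$ & Limit & Reported & $\gamma$ & Table in \cite{ghazal}\\ \hline
PIS & $4$ & $0.311$ & $0.30$ & $0.2$ & III\\ \hline
ET & $4$ & $0.295$ & $0.29$ & $0.2$ & III\\ \hline
ETC & $4$ & $0.295$ & $0.29$ & $0.075$ & VII\\ \hline
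PIS & $2$ & $0.265$ & $0.25$ & $0.1$ & IV\\ \hline
ET & $2$ & $9.6$ & $5.2$ & $0.1$ & IV\\ \hline
\end{tabular}
\end{table}

The first four rows agree closely. The ETC row has correlation $0.6$ between branches and still matches the independent ET row, in line with Proposition~\ref{prop:main}.

In the last row, the reported figure, which is a sample estimate at a positive threshold, matches the limit only in order of magnitude. The constants do account for the loss of efficiency of ET observed in \cite{ghazal}: passing from $m=4$ to $m=2$ multiplies its limiting relative variance by about $10^3$.

\section{Conclusion}\label{sec:conclusion}

For a fixed Rician channel with nonsingular covariance, the outage region is a shrinking copy of one bounded set, on which the density becomes constant as the threshold vanishes. This alone yields BRE for UIS, PIS, ET, and ETC, and identifies their limiting relative variances. Singular covariances and growing line-of-sight components are outside the scope of the argument, since \eqref{eq:kappa} is then unavailable.

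\appendices

\section{Proof of Proposition~\ref{prop:ce}}\label{app:ce}

Set $s=2v_1/\gamma$ and $\nu=\sqrt{v_1v_2/\gamma}$. Under the proposal, each $X_i/\gamma$ has the density
\[
p(y)=\frac1s\,e^{-(y+\nu^2)/s}\,I_0\!\left(\frac{2\nu\sqrt y}{s}\right).
\]
For $t\ge0$, the formula $I_0(t)=\pi^{-1}\int_0^\pi\cosh(t\cos\theta)\,d\theta$ gives $1\le I_0(t)\le e^t$. Also, by the definition of $a$ and $b$,
\begin{equation}\label{eq:P}
a\gamma^M|A|\le P\le b\gamma^M|A|.
\end{equation}

\emph{Part (a).} On $[0,1]$, we have $p\ge s^{-1}e^{-1/s-v_2/2}$. By assumption, this is at least some constant $c>0$ for all small $\gamma$. On the outage event, every $X_i/\gamma$ is at most $1$, and the nominal density of the powers is at most $\pi^Mb$. Thus $\hat\ell\le(\pi/c)^Mb\gamma^M$, and so $\E[\hat\ell^2]\le(\pi/c)^Mb\gamma^MP$. By \eqref{eq:P}, $R\le(\pi/c)^M\kappa/|A|$, which stays bounded.

\emph{Part (b).} Let $Y\in[0,1]$ have the nominal law of $X_1/\gamma$ given $\mathcal S$. By symmetry, \eqref{eq:ce} equals $MP\,(\E[\ln p(Y)]-\ln\gamma)$. The choice $(s,\nu)=(1,0)$ gives $\E[\ln p(Y)]=-\E[Y]\ge-1$. It therefore suffices to consider parameters with $\E[\ln p(Y)]\ge-1$. Since $\ln p(y)\le-\ln s-(\sqrt y-\nu)^2/s$, these satisfy
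\begin{equation}\label{eq:confine}
\E\big[(\sqrt Y-\nu)^2\big]\le s(1-\ln s)\le1.
\end{equation}
This forces $s\le e$ and $\nu\le2$.

By \eqref{eq:P}, the conditional density of $\bm h/\sqrt\gamma$ given $\mathcal S$ is at least $1/(\kappa|A|)$ on $A$. Hence the left side of \eqref{eq:confine} is at least $\delta/\kappa$, where $\delta>0$ is the variance of $|u_1|$ for $\bm u$ uniform on $A$. As $s(1-\ln s)\to0$ when $s\to0$, this bounds $s$ away from zero, uniformly over any range of thresholds on which $\kappa$ is bounded.

The relevant pairs $(s,\nu)$ thus lie in a compact subset of $(0,\infty)\times[0,\infty)$, which can be taken to be the same for all $\gamma\le1$. The objective is continuous there, so a maximizer exists. Every maximizer has $v_1=s\gamma/2=\Theta(\gamma)$ and $v_2=2\nu^2/s=\mathcal O(1)$.

\section{Proof of Proposition~\ref{prop:constants}}\label{app:constants}

Pass to the powers $x_i=|z_i|^2$, which contributes a factor $\pi^M$ to every integral. Then $D$ becomes the unit cube, and the PIS set becomes a product of simplices. Hence
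\[
|D|=\pi^M,\qquad |B|=\frac{\pi^M}{r!\,(m!)^q}.
\]

For $A$, we use the classical spacings substitution for order statistics, a form of which appears in \cite[Sec.~III]{order}. Restrict to $x_1\ge\cdots\ge x_M$, which contributes a factor $M!$, and put
\[
y_k=\min\{k,m\}\,(x_k-x_{k+1}),\qquad x_{M+1}=0.
\]
This triangular map has determinant $K$, and
\[
\sum_{i=1}^mx_i=\sum_{k=1}^My_k,\qquad M\sum_{i=1}^Mx_i=\sum_{k=1}^Mt_ky_k.
\]
It carries the ordered outage region onto the simplex $\Delta=\{\bm y\ge\bm0:\sum_ky_k\le1\}$, of volume $1/M!$. Therefore $|A|=\pi^M/K$, which gives $C_{\rm UIS}$ and $C_{\rm PIS}$. In the same way,
\[
\E[W^2]=\int_A\frac{d\bm z}{g(\bm z)}=\frac{\pi^{2M}M!}{M^MK}\int_\Delta e^{\sum_kt_ky_k}\,d\bm y.
\]
The Hermite--Genocchi formula \cite{deboor} states that, for smooth $\phi$ and real $t_1,\ldots,t_M$,
\[
\phi[0,t_1,\ldots,t_M]=\int_\Delta\phi^{(M)}\Big(\sum_kt_ky_k\Big)\,d\bm y.
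\]
Taking $\phi=\exp$ and dividing by $|A|^2$ gives $C_{\rm ET}=C_{\rm ETC}$.

\end{document}
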